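\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Phin}{\Phi^{(n)}}
\newcommand{\Psin}{\Psi^{(n)}}
\newcommand{\Phik}{\Phi^{(n)}_{\bm{k}}}
\newcommand{\Lbar}{\overline{L}_{\Phi^{(n)}}}
\newcommand{\MI}{\Delta_{\mathrm{MI}}^{(n)}}
\newcommand{\Rinf}{R_{\mathrm{v,inf}}}
\newcommand{\MEq}[1]{\stackrel{\mathrm{(#1)}}{=}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\it #1:}\ }

\begin{document}

\title{A Short Proof of the Coding Theorem for Variable-Length Source
Encryption: Universal Coding, Strong Converse}
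\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider error-free variable-length encryption when the plaintext $X$ and
the key $K$ are independent discrete memoryless sources on one finite
alphabet. Oohama and Santoso showed that if $H(X)<H(K)$, then the optimal rate
is $H(X)$ under any positive constant bound on the mutual information between
plaintext and ciphertext. They also showed that for $H(X)<R<H(K)$ a code
depending only on the rate $R$ makes this leakage exponentially small. We give
a short, self-contained proof of these results. Our code is explicit: list all
sequences type by type in order of entropy, and add the last bits of the
position of the key to the last bits of the position of the plaintext. The
analysis is a counting argument with no random coding. Its bounds are at least
as strong as the original ones at every block length, once a misprint in those
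is corrected. A separate argument settles the remaining case $H(X)=H(K)$.
\end{abstract}

\section{Introduction}

A transmitted message should be short, and it should tell an eavesdropper
little. Shannon's cipher system~\cite{Shannon} is the basic model for the
second requirement. Oohama and Santoso~\cite{OS} studied both requirements
together for a memoryless plaintext and an independent memoryless key, which
may be biased. In their model the ciphertext has variable length, decryption
never fails, and leakage is measured by mutual information. For $H(X)<H(K)$
they determined the optimal rate, proved that it does not depend on the
permitted leakage, and obtained universal codes with an explicit leakage
exponent.

The main step in \cite{OS} is to turn the key into a nearly uniform pad
without knowing its distribution. This step is taken from a companion
paper~\cite{OSfixed}. There an affine map over a finite field is drawn at
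random, the expected divergence of its output from uniform is bounded on each
type class, and one map is selected that is good for all types. The pad is
then used in a cipher with two branches, which is analyzed by conditioning on
the length of the ciphertext.

In this paper we replace this construction by a single list of all sequences,
which serves both to compress the plaintext and to produce the pad. On any
$2^m$ consecutive entries of one type, the last $m$ bits of the position are
\emph{exactly} uniform. It therefore suffices to count the fewer than $2^m$
entries left over in each type class, and this count gives the key exponent of
\cite{OS} directly. We use no field, no random selection and no lower bound on
the size of a type class, and we assume no result of \cite{OS} or
\cite{OSfixed}.

The ingredients have earlier sources. Giving priority to sequences of low
empirical entropy is standard in universal coding~\cite{CK}; Kosut and
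Sankar~\cite{KS} use the related order by type class size. Masking only the
last bits of an index appears in Merhav and Arikan~\cite{MA} and in
Sundaresan~\cite{Sundaresan}, for a uniform key and a guessing adversary.
Cutting a class of equiprobable sequences into blocks to obtain fair bits is
due to Elias~\cite{Elias}; see also Seroussi and Weinberger~\cite{SW}. For
universal extraction with a fixed output length see
Hayashi~\cite[Sec.~VIII]{Hayashi}, who credits the first-order result to
Oohama and Sugano. Our contribution is to combine these ideas so that the
finite-length bounds of \cite{OS} follow from two short counts. The converse
is classical. It consists of Shannon's bound on the key entropy, as in
\cite{OS}, and a Kraft sum for one-to-one codes in the manner of
Leung-Yan-Cheong and Cover~\cite{LC}.

\section{Secure Variable-Length Lossless Source Coding}

\subsection{Preliminaries}

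\head{Source and Key}
Let $\cX$ be a finite set with $a\geq 2$ elements, and let $X$ and $K$ have
distributions $p_X$ and $p_K$ on $\cX$. The plaintext $\bm{X}$ and the key
$\bm{K}$ are independent elements of $\cX^n$ with the product distributions
$p_X^n$ and $p_K^n$. Logarithms are binary, and $[t]^+\coloneqq\max\{t,0\}$.

\head{Types}
The type of $\bm{x}\in\cX^n$ is its empirical distribution. The class of
sequences of type $P$ is denoted by $T_P$. There are at most
$N\coloneqq(n+1)^a$ types. For every distribution $p$ on $\cX$ and every
$\bm{x}\in T_P$,
\begin{equation}
 p^n(\bm{x})=2^{-n[H(P)+D(P\|p)]},\qquad |T_P|\leq 2^{nH(P)}.
 \label{eq:types}
\end{equation}
The equality is obtained by collecting equal factors in $p^n(\bm{x})$. Summing
it over $T_P$ with $p=P$ gives the inequality.

\head{Gibbs' Inequality}
If $Y$ takes values in a finite set $\mathcal{S}$ and $\ell$ is a real
function on $\mathcal{S}$, then
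\begin{equation}
 H(Y)\leq \Ex[\ell(Y)]+\log\sum_{y\in\mathcal{S}}2^{-\ell(y)}.
 \label{eq:gibbs}
\end{equation}
Indeed, the difference of the two sides is the divergence of the law of $Y$
from the distribution proportional to $2^{-\ell}$.

\subsection{Basic System Description}

A \emph{code} of block length $n$ is a pair $(\Phin,\Psin)$. For each key
$\bm{k}\in\cX^n$, the encryption map $\Phik$ sends $\cX^n$ to nonempty binary
words, and the decryption map $\Psin_{\bm{k}}$ satisfies
\[
 \Psin_{\bm{k}}\bigl(\Phik(\bm{x})\bigr)=\bm{x}
 \quad\text{for all }\bm{x}\in\cX^n .
\]
Thus each $\Phik$ is injective. As in \cite{OS}, no prefix condition is
imposed. The receiver knows $\bm{K}$ and the ciphertext
$C^{(n)}\coloneqq\Phin_{\bm{K}}(\bm{X})$. The adversary sees only $C^{(n)}$.

\subsection{Average Codeword Length}

Let $\Lbar\coloneqq\Ex\bigl[|C^{(n)}|\bigr]$, where $|c|$ is the length of the
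word $c$.

\begin{proposition}\label{pr:length}
Every code satisfies
\[
 \Lbar\geq nH(X)-\log\lceil n\log a\rceil .
\]
\end{proposition}

The proof is in Appendix~\ref{ap:length}.

\subsection{Problem Set Up}

The leakage of a code is $\MI\coloneqq I(C^{(n)};\bm{X})$.

\begin{definition}
Let $\delta>0$. A rate $R$ is \emph{$\delta$-admissible} if some sequence of
codes has $\limsup_{n}\Lbar/n\leq R$ and has $\MI\leq\delta$ for all large
$n$.
\end{definition}

\begin{definition}
We write $\Rinf(\delta|p_X,p_K)$ for the infimum of the $\delta$-admissible
rates, which is $+\infty$ if there are none. Its supremum over $\delta>0$ is
written $\Rinf(p_X,p_K)$.
\end{definition}

\section{Main Results}

For $R>0$, the exponents of \cite{OS} are
\begin{align*}
 E=E(R|p_X)&\coloneqq\min_{P:\,H(P)\geq R}D(P\|p_X),\\
 F=F(R|p_K)&\coloneqq\min_{P}\bigl\{[H(P)-R]^++D(P\|p_K)\bigr\},
\end{align*}
where $P$ ranges over the distributions on $\cX$. An empty minimum is
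$+\infty$. When $E=+\infty$, every term with a factor $2^{-nE}$ is read as
zero.

\begin{property}\label{pp:pos}
We have $E>0$ if and only if $R>H(X)$, and $F>0$ if and only if $R<H(K)$.
\end{property}

This holds because a nonempty minimum above is attained, by lower
semicontinuity and compactness, and $D(P\|p)=0$ only for $P=p$. Put
\[
 R_n\coloneqq R+\frac1n\log(aN),
\]
so that $R_n\to R$.

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
For every $R>0$ and $n\geq1$ there is one code such that, for all $p_X$ and
$p_K$,
\begin{align}
 \frac1n\Lbar&\leq R_n+(\log a-R)N2^{-nE},\label{eq:rate}\\
 \MI&\leq\{n(E+\log a)+\log e\}N2^{-nE}\notag\\
    &\quad+nR_n\,aN^2\,2^{-nF}.\label{eq:leak}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:direct}.

\begin{remark}
Theorem~\ref{th:direct} implies \cite[Theorem~1]{OS}, which uses the same
$R_n$. The rate bound there has an extra term $1/n$, and the leakage bound has
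the larger coefficient $(R_n+1)aN^4$ in place of $nR_naN^2$. The exponent in
the rate bound \cite[(4)]{OS} is printed as $E(R|p_K)$. This is a misprint for
$E(R|p_X)$, which is what the derivation there gives. The printed form would
contradict Proposition~\ref{pr:length} when $H(K)<R<H(X)$.
\end{remark}

Since $N$ is polynomial in $n$, Theorem~\ref{th:direct} and
Property~\ref{pp:pos} give the following.

\begin{corollary}\label{co:universal}
For every $R>0$ there is one sequence of codes such that, for all $(p_X,p_K)$
with $H(X)<R<H(K)$,
\begin{align*}
 \limsup_{n\to\infty}\frac1n\Lbar&\leq R,\\
 \liminf_{n\to\infty}\frac{-1}{n}\log\MI&\geq\min\{E,F\}>0 .
\end{align*}
\end{corollary}

In the opposite direction we have the next theorem, proved in
Section~\ref{sec:converse}.

\begin{theorem}[Converse Coding Theorem]\label{th:converse}
If $R$ is $\delta$-admissible for some $\delta>0$, then $R\geq H(X)$ and
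$H(K)\geq H(X)$.
\end{theorem}

By Corollary~\ref{co:universal}, every $R$ with $H(X)<R<H(K)$ is
$\delta$-admissible for every $\delta>0$. Letting $R$ decrease to $H(X)$ and
using Theorem~\ref{th:converse}, we obtain the coding theorem of \cite{OS}.

\begin{theorem}\label{th:coding}
If $H(X)<H(K)$, then for every $\delta>0$,
\[
 \Rinf(\delta|p_X,p_K)=\Rinf(p_X,p_K)=H(X).
\]
If $H(X)>H(K)$, both quantities are $+\infty$.
\end{theorem}

The absence of $\delta$ from this answer is the strong converse property.

The theorems of \cite{OS} leave the case $H(X)=H(K)$ undecided. We settle it
in Appendix~\ref{ap:boundary}, which is not needed for
Theorems~\ref{th:direct}--\ref{th:coding}.

\begin{theorem}\label{th:boundary}
Let $H(X)=H(K)$ and $\delta>0$. If $p_X$ and $p_K$ are each uniform on their
supports, then $\Rinf(\delta|p_X,p_K)=H(X)$. Otherwise
$\Rinf(\delta|p_X,p_K)=+\infty$.
\end{theorem}

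\section{Proofs of Theorems \ref{th:direct} and \ref{th:converse}}

\subsection{Proof of Theorem \ref{th:direct}}\label{sec:direct}

\head{Choice of Parameters}
Let $m\coloneqq\lfloor nR_n\rfloor$ and $M\coloneqq2^m$. Since
$2^{nR_n}=aN2^{nR}$ and $a\geq2$,
\begin{equation}
 N2^{nR}\leq M\leq aN2^{nR}.\label{eq:M}
\end{equation}
In particular $m\geq nR+1$.

\head{Source Encryption Scheme}
List $\cX^n$ one type class after another, in nondecreasing order of $H(P)$.
Ties, and the order inside a class, are settled in any fixed way. Let
$r(\bm{x})\in\{0,\dots,a^n-1\}$ be the position of $\bm{x}$ in the list, and
write
\[
 r(\bm{x})=M\,j(\bm{x})+z(\bm{x}),\qquad 0\leq z(\bm{x})<M .
\]
We regard $z(\bm{x})$ as a word of $m$ bits. Define
\begin{equation}
 \Phik(\bm{x})\coloneqq
 \mathrm{bin}\bigl(j(\bm{x})\bigr)\,\big\|\,
 \bigl(z(\bm{x})\oplus z(\bm{k})\bigr).\label{eq:cipher}
\end{equation}
Here $\mathrm{bin}(j)$ is the binary expansion of $j$ without leading zeros,
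and is empty for $j=0$. The symbol $\|$ denotes concatenation, and $\oplus$ is
bitwise addition modulo $2$. The receiver adds $z(\bm{k})$ to the last $m$
bits and reads off $r(\bm{x})$. The code does not depend on $p_X$ or $p_K$.

We now show that $J\coloneqq j(\bm{X})$ is nearly always zero and that the pad
$Z\coloneqq z(\bm{K})$ is nearly uniform.

\begin{proposition}\label{pr:source}
With $q\coloneqq\Pr\{J\neq0\}$, we have $q\leq N2^{-nE}$ and
\[
 H(J)\leq\{n(E+\log a)+\log e\}N2^{-nE}.
\]
\end{proposition}

\begin{IEEEproof}
The classes with $H(P)<R$ come first in the list. Together they contain at
most $N2^{nR}\leq M$ sequences, so $j=0$ on all of them. By \eqref{eq:types},
each other class has probability at most $2^{-nD(P\|p_X)}\leq2^{-nE}$. This
bounds $q$.

If $E=+\infty$, then $q=0$ and $H(J)=0$. Otherwise apply \eqref{eq:gibbs} with
$\ell(0)=0$ and $\ell(j)=n(E+\log a)$ for $1\leq j<a^n$. We get
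\[
 H(J)\leq qn(E+\log a)+\log(1+2^{-nE}),
\]
and the last term is at most $2^{-nE}\log e$.
\end{IEEEproof}

\begin{proposition}\label{pr:key}
We have $m-H(Z)\leq m\,aN^2\,2^{-nF}$.
\end{proposition}

\begin{IEEEproof}
Cut each type class into \emph{runs} of $M$ consecutive entries and one
\emph{remainder} of fewer than $M$ entries. Let $B$ be the piece containing
$\bm{K}$, and let $\rho$ be the probability that $B$ is a remainder. The keys
in a run are equiprobable, and their positions take each value modulo $M$
once. So $Z$ is uniform given any run, and
\[
 H(Z)\geq H(Z|B)\geq(1-\rho)m .
\]
By \eqref{eq:types} and \eqref{eq:M}, the size of the remainder of $T_P$ is at
most
\[
 \min\{M,2^{nH(P)}\}\leq aN\,2^{n\min\{R,H(P)\}} .
\]
Each of its keys has probability $2^{-n[H(P)+D(P\|p_K)]}$. Its total
probability is therefore at most
\[
 aN\,2^{-n\{[H(P)-R]^++D(P\|p_K)\}}\leq aN\,2^{-nF}.
\]
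Summing over the types gives $\rho\leq aN^22^{-nF}$.
\end{IEEEproof}

\head{Evaluation of the Average Codeword Length}
The ciphertext has $m$ bits if $J=0$. Otherwise it has as many bits as
$r(\bm{X})$, hence at most $n\log a+1$. Using $nR+1\leq m\leq nR_n$, we get
\[
 \Lbar\leq m+q(n\log a+1-m)\leq nR_n+qn(\log a-R).
\]
If $R\leq\log a$, then \eqref{eq:rate} follows from
Proposition~\ref{pr:source}. If $R>\log a$, then $E=+\infty$ and $q=0$, so
\eqref{eq:rate} holds again.

\head{Evaluation of the Mutual Information}
We have
\begin{align*}
 \MI&=H(C^{(n)})-H(C^{(n)}|\bm{X})\\
    &\MEq{a}H(C^{(n)})-H(Z)\MLeq{b}H(J)+m-H(Z).
\end{align*}
For step (a), note that $Z$ is independent of $\bm{X}$ and that, for a fixed
plaintext, \eqref{eq:cipher} is an injective function of $Z$. Step (b) holds
because $C^{(n)}$ is specified by $J$ and $m$ further bits.
Propositions~\ref{pr:source} and~\ref{pr:key}, with $m\leq nR_n$, now give
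\eqref{eq:leak}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:converse}}\label{sec:converse}

Take a sequence of codes showing that $R$ is $\delta$-admissible.
Proposition~\ref{pr:length} gives $R\geq H(X)$. Since $\bm{K}$ and $C^{(n)}$
determine $\bm{X}$, for all large $n$ we have
\[
 nH(X)-\delta\leq H(\bm{X}|C^{(n)})\leq H(\bm{K}|C^{(n)})\leq nH(K).
\]
Dividing by $n$ and letting $n\to\infty$ gives $H(X)\leq H(K)$.
\hfill\IEEEQED

\section{Conclusions}

For independent memoryless plaintext and key, the explicit cipher
\eqref{eq:cipher} attains the rate and the leakage exponent of Oohama and
Santoso without knowledge of either distribution. The two exponents come from
two exceptional events. The exponent $E$ bounds the probability that the
plaintext lies beyond the first $M$ entries of the list, and $F$ bounds the
probability that the key lies in the remainder of its type class. We make no
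claim that $\min\{E,F\}$ is the best possible exponent.

\appendices

\section{Proof of Proposition \ref{pr:length}}\label{ap:length}

Fix $\bm{k}$, and put $b\coloneqq\lceil n\log a\rceil$ and
$\ell(\bm{x})\coloneqq|\Phik(\bm{x})|$. Since $\Phik$ is injective, each of
the lengths $1,\dots,b-1$ contributes at most $1$ to
$\sum_{\bm{x}}2^{-\ell(\bm{x})}$. All other lengths together contribute at
most $a^n2^{-b}\leq1$. Hence \eqref{eq:gibbs} gives
$nH(X)\leq\Ex[\ell(\bm{X})]+\log b$. Averaging over the key, which is
independent of $\bm{X}$, proves the claim. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:boundary}}\label{ap:boundary}

Suppose first that both distributions are uniform on their supports. The
supports then have the same size $s=2^{H(X)}$. Number the plaintexts of
positive probability from $0$ to $s^n-1$, and do the same for the keys. Give
all other keys the number $0$. Send the sum of the two numbers modulo $s^n$,
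written with $\lceil n\log s\rceil+1$ bits. Plaintexts of probability zero
receive distinct longer words. This one-time pad has no leakage and its rate
tends to $H(X)$, which is optimal by Theorem~\ref{th:converse}.

In the other case, take any code, write $C=C^{(n)}$, and set
\[
 U\coloneqq\frac{p_C(C)}{p_{C|\bm{X}}(C|\bm{X})},\qquad
 V\coloneqq\frac{p_C(C)}{p_{C|\bm{K}}(C|\bm{K})} .
\]
We use the familiar fact that an information density has a small negative part
(cf.~\cite{Pinsker}). Namely, $\Ex[U]\leq1$, so Jensen's inequality gives
$\Ex\bigl[[\log U]^+\bigr]\leq\Ex[\log(1+U)]\leq1$. The same holds for $V$.

Independence gives $p_{C|\bm{X}}(C|\bm{X})\geq p_K^n(\bm{K})$. Together with
injectivity it also gives $p_{C|\bm{K}}(C|\bm{K})=p_X^n(\bm{X})$. Therefore
\[
 S_n\coloneqq\log\frac{p_K^n(\bm{K})}{p_X^n(\bm{X})}\leq\log V-\log U,
\]
and so $[S_n]^+\leq[\log V]^++[\log U]^+-\log U$. Since $\Ex[-\log U]=\MI$, we
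obtain
\[
 \MI\geq\Ex\bigl[[S_n]^+\bigr]-2 .
\]
Now $S_n$ is a sum of $n$ independent, identically distributed terms with mean
$H(X)-H(K)=0$ and variance
\[
 \sigma^2=\mathrm{Var}[\log p_X(X)]+\mathrm{Var}[\log p_K(K)].
\]
This variance is positive, because one of the distributions is not uniform on
its support. By the central limit theorem, $\Pr\{S_n\geq\sigma\sqrt n\}$ has a
positive limit. Hence $\MI\to\infty$ for every sequence of codes, and no rate
is $\delta$-admissible. \hfill\IEEEQED

\end{document}
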